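# How Many Outlier-Free Instances Does Constrained Clustering Need?

Claude

*Autonomous unpublished manuscript*

### (Euclidean Lower Bounds and a Threshold for Every Class of Metrics)

**Abstract.** Jaiswal and Kumar reduce constrained $k$-median and $k$-means with $m$ outliers to $\left(\frac{k+m}{\varepsilon}\right)^{O(m)}$ outlier-free instances, losing a factor $1+\varepsilon$, and ask how far this number can be lowered. We study the question for *deletion reductions*. Like theirs, these access the constraint only by calling an outlier-free algorithm on the input with at most $m$ points deleted. They may be adaptive and randomized. For inputs with $\ell$ labels, let $K=k(\ell+\lceil\varepsilon^{-2}\rceil)$. We prove the following.

- In Euclidean spaces of unrestricted dimension, for $\varepsilon\le 2^{-10}$, a deletion reduction needs $\frac12\binom{m+K}{m}^{\Omega(1)}$ calls, and $(m+K)^{O(\min\{m,K\})}$ calls suffice. For unlabelled inputs with $m\ge K^2$, the answer is therefore $m^{\Theta(k/\varepsilon^2)}$.
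- Every class of metrics has a threshold $\rho\in[1,3]$, defined by a shattering condition. Fix $k$ and $\ell$. A deletion reduction with a constant loss below $\rho$ (below $\rho^2$ for $k$-means) needs $2^{\Omega(m)}$ calls. Any constant loss above it is achievable with a number of calls polynomial in $m$.
- Under Gap-ETH, no reduction of any kind improves the Euclidean exponent $1/\varepsilon^2$, already for $k=1$.

## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers and an assignment of the input points to them that minimizes the sum of distances, or of squared distances. Two modifications are common. A *constraint*, such as a capacity or a fairness requirement, restricts which solutions are allowed. An *outlier budget* $m$ lets a solution ignore up to $m$ points. Algorithms for a given constraint are usually designed without outliers, so a general method for adding them is useful.

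Jaiswal and Kumar [19] gave such a method. Without looking at the constraint, they list $q=\left(\frac{k+m}{\varepsilon}\right)^{O(m)}$ candidate outlier sets. They delete each candidate in turn and run an outlier-free algorithm on the rest. The best answer loses only a factor $1+\varepsilon$. Their bound is the same in all metric spaces, including the Euclidean spaces of their first application. Their main open problem is how much smaller $q$ can be.

We show that the answer depends on the geometry. In Euclidean space, the exponent $m$ can be replaced by $\min\{m,k/\varepsilon^2\}$, and this is nearly optimal for reductions of their kind. For an arbitrary class of metrics, we find the exact loss at which the dependence on $m$ changes from exponential to polynomial.

### 1.1 Preliminaries

We use the framework of [19]. Let $(\mathcal X,D)$ be a metric space. An instance has $n$ input points $X$ (repetitions are allowed), a set $F\subseteq\mathcal X$ of center locations, labels $\sigma:X\to[\ell]$, and integers $k,m\ge1$. The unlabelled case is $\ell=1$. We take $z=1$ for $k$-median and $z=2$ for $k$-means.

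A *solution* consists of disjoint, possibly empty clusters $X_1,\dots,X_k\subseteq X$ and centers $f_1,\dots,f_k\in F$, not necessarily distinct.

- Its *outliers* are the points in no cluster.
- Its *cost* is $\sum_j\sum_{x\in X_j}D^z(x,f_j)$.
- Its *table* is the array $t_{j,l}=|X_j\cap\sigma^{-1}(l)|$.
- It is *feasible* if it is accepted by $\mathsf{check}$, a function of the table and the centers.

We write $\mathsf{opt}$ for the optimal feasible cost with at most $m$ outliers. For $T\subseteq X$, we write $\mathsf{opt}(T)$ for the optimal feasible cost of clustering exactly the points of $T$.

**Definition 1.** A *deletion reduction* receives the whole instance except $\mathsf{check}$. A *query* is a set $T\subseteq X$ with $|X\setminus T|\le m$. The reduction calls an outlier-free algorithm $\mathcal A$ on queries, chosen adaptively and at random, and outputs one of the solutions it receives. It has *loss* $\lambda$ if, for every $\mathsf{check}$ with $\mathsf{opt}<\infty$, every $\alpha\ge1$ and every $\alpha$-approximation algorithm $\mathcal A$, the output costs at most $\alpha\lambda\cdot\mathsf{opt}$ with probability at least $1/2$.

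Our lower bounds for these reductions count calls in the worst case and put no limit on running time. Our upper bounds use the following non-adaptive form.

**Definition 2.** A *$\lambda$-list* for $X$ is a family $\mathcal L$ of subsets of $X$, each of size at most $m$, with this property. For every solution with at most $m$ outliers, some solution with the same table and centers has its outlier set in $\mathcal L$ and costs at most $\lambda$ times as much.

Calling $\mathcal A$ on $X\setminus O$ for every $O\in\mathcal L$ gives a deletion reduction with loss $\lambda$.

A metric has *negative type* if $D(x,y)=\|\phi(x)-\phi(y)\|^2$ for some map $\phi$ from $\mathcal X$ to a Hilbert space. Examples are Euclidean spaces, $\ell_p$ for $1\le p\le2$, and hence the Hamming and Kendall tau metrics [13].

### 1.2 Our results

Throughout, $K=k(\ell+\lceil\varepsilon^{-2}\rceil)$.

**Theorem 1 (Euclidean lower bound).** *There is an absolute constant $c>0$ such that the following holds for all $k,m,\ell\ge1$ and $0<\varepsilon\le2^{-10}$. A deletion reduction with loss $1+\varepsilon$ for Euclidean instances of unrestricted dimension makes at least*
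$$\tfrac12\binom{m+K}{m}^{c}$$
*calls, even if it only has to work when $\mathcal A$ is exact. The same bound holds in every infinite-dimensional normed space, and for the Hamming, Kendall tau and Ulam metrics of unrestricted length.*

**Theorem 2 (Upper bound).** *Let $0<\varepsilon\le1$. Every instance in a metric of negative type has a $(1+\varepsilon)$-list of size $(m+K)^{O(\min\{m,K\})}$. The list can be computed deterministically from the labels and the distances within $X$, using $\mathrm{poly}(n)+(m+K)^{O(\min\{m,K\})}$ operations on reals.*

Put $\mu=\min\{m,K\}$. Since $\binom{m+K}{m}\ge((m+K)/\mu)^\mu$, the two bounds agree up to a constant factor in the exponent whenever $\max\{m,K\}\ge\mu^{1+\gamma}$ for a fixed $\gamma>0$. In the remaining range, the exponents differ by a factor $O(\log 2\mu)$.

Next we determine which metrics allow a polynomial dependence on $m$.

**Definition 3.** Let $\rho\ge1$. A finite set $Y$ in a metric space is *$\rho$-shattered* if there is an $r>0$ such that, for every $B\subseteq Y$, some point $f_B$ of the space satisfies
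$$D(x,f_B)\le r\quad(x\in B),\qquad D(x,f_B)>\rho r\quad(x\in Y\setminus B).$$
The *threshold* $\rho(\mathcal M)$ of a class $\mathcal M$ of metric spaces is the infimum of those $\rho\ge1$ for which the $\rho$-shattered sets in members of $\mathcal M$ have bounded size.

**Theorem 3 (Threshold theorem).** *Fix a class $\mathcal M$ of metric spaces and a constant $\lambda\ge1$. The implied constants below depend only on $\mathcal M$ and $\lambda$.*

*(a) If $\lambda<\rho(\mathcal M)^z$, then for all $k,\ell\ge1$, a deletion reduction with loss $\lambda$ for $\mathcal M$ makes $2^{\Omega(m)}$ calls.*

*(b) If $\lambda>\rho(\mathcal M)^z$, then every instance in $\mathcal M$ has a $\lambda$-list of size $(m+k+\ell)^{O(k\ell)}$. If $F$ is finite and the distances are given explicitly, the list can be computed deterministically in time $(m+k+\ell)^{O(k\ell)}$ times a polynomial in the input length.*

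The size in (b) depends on neither $n$ nor $|F|$. Unlike Theorem 1, part (a) uses the requirement that the reduction also work for approximate $\mathcal A$. We make no claim at $\lambda=\rho(\mathcal M)^z$.

Thresholds are often easy to compute.

1. *Every threshold is at most 3.* For distinct $x,y$ in a shattered set $Y$, the path $x,f_Y,y,f_{\{y\}}$ gives $D(x,f_{\{y\}})\le3r$.
2. *Every $\tau\in[1,3]$ occurs.* Take as points the elements and the subsets of a finite set. Put an element at distance $1$ from the subsets containing it and $\tau$ from the other subsets. Let all remaining distances be $\min\{2,\tau\}$. These spaces form a class with threshold $\tau$. In particular, the class of all metrics has threshold $3$.
3. *Bounded doubling dimension gives threshold 1.* A $\rho$-shattered set lies in a ball of radius $r$, and its points are more than $(\rho-1)r$ apart. The threshold is also $1$ when balls have bounded VC dimension, directly from the definition.

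Our last result concerns reductions that may read the constraint and build arbitrary instances. In *one-hot 1-means*, we have $k=1$ and $z=2$, and the input lies in $\mathbb R^d$. The coordinates are partitioned into $b$ blocks, where $b$ is a perfect square. A center is feasible if it has exactly one nonzero coordinate in each block, equal to $b^{-1/2}$.

**Theorem 4.** *Outlier-free one-hot 1-means can be solved exactly in polynomial time. Under Gap-ETH, there is a $c'>0$ such that, for every sufficiently small fixed $\varepsilon$, the outlier version has no $(1+\varepsilon)$-approximation running in time $O(L^{c'/\varepsilon^2})$ on inputs of length $L$.*

Under this hypothesis, no general Euclidean reduction with loss $1+\varepsilon$ runs in time $g(k,\varepsilon)\,m^{o(1/\varepsilon^2)}L^{O(1)}$, even for $k=1$. Table 1 in the Appendix collects the bounds on the number of calls.

### 1.3 Comparison with earlier work

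Reductions that remove outliers were given for Euclidean $k$-means by Bhattacharya et al. [5] and for general metrics by Agrawal et al. [2]. Jaiswal and Kumar [19] and Dabas et al. [12] extended them to constraints on the clusters. In our notation, the labelled bound of [19] is $(m+K)^{O(m)}$. The best later bound that we know of is $(k/m+1/\varepsilon)^{O(m)}$ for $k$-median, due to Zhang et al. [23]. All of these have $m$ in the exponent. We know of no published lower bound on the number of calls. Theorems 1 and 3(a) do not cover reductions that reweight the input, as the coreset reductions of [2, 12] do.

A polynomial dependence on $m$ is known for particular problems. The closest result is by Zhang, Huang and Feng [22]. They give a $(1+\varepsilon)$-approximation for Euclidean $k$-means with outliers in time $n^2d\,((k+m)/\varepsilon)^{O(k/\varepsilon)}$ and extend their approach to capacities and fairness. See also the algorithms of [16] and the coresets of [18]. Theorem 2 differs in that one list serves every constraint and preserves the ratio of any outlier-free algorithm up to $1+\varepsilon$. Theorems 1 and 4 show that an exponent linear in $1/\varepsilon$, as in [22], is unattainable in that generality.

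Bhore, Gadekar and Inamdar [7] use the reduction of [19] to add outliers to their approximation schemes for metrics of bounded scatter dimension [1]. After rescaling, a $(1+\varepsilon)$-shattered set gives an $\varepsilon$-scattering of the same length. Scale-invariant classes of bounded scatter dimension therefore have threshold $1$, and Theorem 3(b) applies to them with loss $1+\varepsilon$.

Several of our ingredients have precedents.

- Lemma 2 is a deterministic version of the proxy argument of [19].
- Simplices are standard hard instances for lists of centers [6] and for coresets [11].
- Covering linear functions by perceptron updates follows T. Zhang [21].
- Guessing a nearest point and a radius for each center follows [10].
- Lemma 4 is a qualitative form of the $\varepsilon$-net theorem for partial concept classes of Bourneuf, Charbit and Thomassé [8]. We include a short proof.
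- The grouping of variables in Theorem 4 is a standard use of Gap-ETH; see [9].

### 1.4 Our Techniques

For the lower bounds on calls, the constraint accepts a public *decoy* solution and a cheaper *planted* one. The algorithm $\mathcal A$ can answer with the decoy unless the query is already close to the planted inlier set. Adaptivity then gives no information. In Euclidean space, one center can be closer by a factor $1+\Omega(\varepsilon)$ to any chosen $\Theta(\varepsilon^{-2})$ vertices of a simplex than to the other vertices. So $k$ centers can hide a set of $\Theta(k/\varepsilon^2)$ points.

For the upper bounds, we first confine the outliers to a pool of $N$ points, with $N$ independent of $n$. In a metric of negative type, the distances from any center to the pool can be approximately described by naming $O(\varepsilon^{-2})$ pool points. Given these descriptions and the table, a matching computation chooses the outliers.

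That approach meets an obstacle at the threshold of a general class. Describing all distances amounts to disambiguating a partial concept class, which can require $N^{\tilde\Omega(\log N)}$ descriptions [4]; see also [3]. We avoid describing the centers. Each cluster has a constant number of *witness* points such that any center close to the witnesses serves the whole cluster cheaply. After guessing the witnesses, we use a linear program to find a fractional clustering that is cheap for all such centers at once. Decomposing it into matchings gives the candidate outlier sets.

Section 2 proves Theorems 1 and 4. Sections 3 and 4 prove Theorem 2, and Section 5 proves Theorem 3.

## 2 Lower Bounds

Fix $X$, a finite set $F$, and $\sigma,k,m$. Consider a constraint $\mathsf{check}_0$ and a finite family of constraints $\mathsf{check}_B$, each accepting everything that $\mathsf{check}_0$ accepts. Subscripts on $\mathsf{opt}$ indicate the constraint.

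**Lemma 1.** *Let $\alpha\ge1$. Suppose that every query $T$ satisfies*

*(i) $\alpha\lambda\cdot\mathsf{opt}_B<\mathsf{opt}_0(T)<\infty$ for all $B$, and*

*(ii) $\mathsf{opt}_0(T)\le\alpha\cdot\mathsf{opt}_B(T)$ for all but at most a fraction $p$ of the $B$.*

*Then a deletion reduction with loss $\lambda$ makes at least $1/(2p)$ calls, even if it only has to work for this $\alpha$.*

*Proof.* Let $\mathcal A_0$ return a fixed optimal solution under $\mathsf{check}_0$ for each query. Let $\mathcal A_B$ give the same answer when the inequality in (ii) holds, and an optimal solution under $\mathsf{check}_B$ otherwise. Then $\mathcal A_B$ is an $\alpha$-approximation algorithm for $\mathsf{check}_B$.

Suppose the reduction makes at most $q$ calls. Fix its random bits and run it with $\mathcal A_0$. For all but a fraction $qp$ of the $B$, the run with $\mathcal A_B$ is identical. By (i), its output is then too expensive. The success probability, averaged over $B$, is therefore at most $qp$. ∎

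The first family of instances hides the centers.

**Claim 1.** *Let $b\ge4$ be an integer with $128\,\varepsilon kb^{3/2}\le\min\{m,kb\}$. On Euclidean instances with exact $\mathcal A$, loss $1+\varepsilon$ requires at least $\frac12\binom{m+kb}{m}^{1/10}$ calls.*

*Proof.* Put $s=kb$, $n=m+s$ and $\mu=\min\{m,s\}$. Let $X=\{e_1,\dots,e_n\}\subset\mathbb R^{n+1}$, with all labels equal. For each $b$-subset $A\subseteq X$, put $f_A=b^{-1/2}\sum_{x\in A}x$. Then
$$D^z(x,f_A)=\begin{cases}u:=(2-2/\sqrt b)^{z/2}&x\in A,\\ u':=2^{z/2}&x\in X\setminus A.\end{cases}$$
We have $u\ge1$ and $u'\ge u\,(1+\frac1{2\sqrt b})$. Since $u\ge1$, some point $f_0$ on the last coordinate axis has $D^z(x,f_0)=(1+2\varepsilon)u$ for all $x\in X$. Let $F$ consist of $f_0$ and all the $f_A$.

The constraint $\mathsf{check}_0$ requires every center to be $f_0$. For each $s$-subset $B\subseteq X$, fix a partition into $b$-sets $B_1,\dots,B_k$. The constraint $\mathsf{check}_B$ also accepts the *planted* solutions, those with centers $(f_{B_1},\dots,f_{B_k})$.

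We apply Lemma 1 with $\alpha=1$. We have $\mathsf{opt}_B\le su$. Every query has $|T|\ge s$ and $\mathsf{opt}_0(T)=(1+2\varepsilon)u|T|$. This gives (i).

For (ii), suppose some planted solution on $T$ costs at most $\mathsf{opt}_0(T)$. Its cost is at least $u|T|+(u'-u)|T\setminus B|$, so
$$|T\setminus B|\le4\varepsilon\sqrt b\,|T|\le4\varepsilon\sqrt b\,(s+|T\setminus B|).$$
The hypothesis gives $128\,\varepsilon\sqrt b\le1$. Hence $|T\setminus B|\le8\varepsilon\sqrt b\,s\le\mu/16$. As $|T|\ge|B|$, it follows that $|T\triangle B|\le\mu/8$.

Put $y=n/\mu\ge2$. The number of such $B$ is at most
$$\sum_{i\le\mu/8}\binom ni\le(8ey)^{\mu/8}\le y^{3\mu/4}.$$
The total number of $B$ is $\binom n\mu=\binom nm$, and $y^\mu\le\binom n\mu\le(ey)^\mu\le y^{5\mu/2}$. So (ii) holds with $p=y^{-\mu/4}\le\binom nm^{-1/10}$. ∎

For large $m$, most points of this instance are outliers. This is inessential. Adding many copies of one distant point, with one extra center there, leaves the argument unchanged and makes $m/n$ as small as desired.

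The second family hides the table.

**Claim 2.** *On the real line with exact $\mathcal A$, any finite loss requires at least $\frac12\binom{m+k\ell-1}{m}$ calls.*

*Proof.* Put $n=k\ell(m+1)$ and $p_j=j(n+2)$ for $j\in[k]$. Place $m+1$ points of every label at each $p_j$. Let $F=\{p_j,p_j+1:j\in[k]\}$. The constraint $\mathsf{check}_0$ requires the centers $(p_1+1,\dots,p_k+1)$. Thus $1\le\mathsf{opt}_0(T)=|T|\le n$.

Let $B$ range over the $k\times\ell$ arrays of nonnegative integers with sum $m$. The constraint $\mathsf{check}_B$ also accepts the planted solutions, which have centers $(p_1,\dots,p_k)$ and table $t_{j,l}=m+1-B_{j,l}$. Then $\mathsf{opt}_B=0$, which gives (i).

A planted solution of cost at most $n$ assigns every point to its own location. For a given $T$, this is possible for at most one $B$. Lemma 1 with $\alpha=1$ gives the claim. ∎

**Proof of Theorem 1.** For real $y\ge0$, define $\Lambda(y)=\sum_{i=1}^m\ln(1+y/i)$. For integer $y$, this equals $\ln\binom{m+y}{m}$. The function is increasing and concave, with $\Lambda(0)=0$. It is therefore subadditive, and $\Lambda(ty)\le t\Lambda(y)$ for $t\ge1$.

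Let $q$ be the number of calls, and put $Q=\ln(2q)$. Claim 2 gives $\Lambda(k\ell-1)\le Q$. Set
$$E=128\varepsilon\le\tfrac18,\qquad K_0=k/E^2,\qquad b^*=\min\{E^{-2},(m/(Ek))^{2/3}\}.$$
Then $kb^*=\min\{K_0,m^{2/3}K_0^{1/3}\}$. For $i\le m$ we have $(1+m^{2/3}K_0^{1/3}/i)^3\ge1+K_0/i$. Hence $\Lambda(K_0)\le3\Lambda(kb^*)$. There are two cases.

- If $b^*\ge4$, then Claim 1 applies with $b=\lfloor b^*\rfloor$. It gives $\Lambda(kb^*)\le2\Lambda(kb)\le20Q$.
- If $b^*<4$, then $k\ge2$, because $E\le1/8$. So $\Lambda(kb^*)\le\Lambda(8(k\ell-1))\le8Q$.

In both cases $\Lambda(K_0)\le60Q$. Finally, $K\le(k\ell-1)+2^{15}K_0$, so $\Lambda(K)\le(1+60\cdot2^{15})Q$. This proves the Euclidean bound.

For the other metrics, note that both claims rest on finitely many strict inequalities between costs. One kind is (i). The other says that, for $B$ outside the counted fraction, every planted solution on $T$ costs strictly more than $\mathsf{opt}_0(T)$. These inequalities survive rescaling and any embedding of $X\cup F$ whose distortion is close enough to $1$.

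By Dvoretzky's theorem [15], every finite Euclidean set embeds in every infinite-dimensional normed space with distortion arbitrarily close to $1$. Applying this to $\ell_1$, rounding, and writing coordinates in unary gives such embeddings into Hamming cubes. The cube $\{0,1\}^d$ embeds isometrically in the Kendall tau and Ulam metrics on permutations of $[2d]$: exchange $2i-1$ and $2i$ when bit $i$ is $1$. ∎

### Extension to reductions that read the constraint

Gap-ETH [14, 20] asserts that the following holds for some $\gamma,\delta>0$. Given a 3-CNF formula with $v$ variables and $O(v)$ clauses, no algorithm running in time $O(2^{\gamma v})$ distinguishes satisfiable formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses. To exclude randomized algorithms, we assume its randomized form.

**Proof of Theorem 4.** All feasible centers have norm $1$. Without outliers, an optimal center therefore maximizes $\langle f,\sum_{x\in X}x\rangle$. It is found by taking a largest coordinate of the sum in each block.

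For the lower bound, let $b$ be the largest perfect square with $b\le(\delta/(2\varepsilon))^2$. For small $\varepsilon$, we have $b\ge\max\{4,\,5/\gamma,\,(\delta/(4\varepsilon))^2\}$. Take a formula with $U$ clauses and split its variables into $b$ groups of size at most $\lceil v/b\rceil$. Each group gives a block, with one coordinate for each assignment to the group. Feasible centers then correspond to full assignments.

For each clause, fix three distinct groups that together contain its variables. For every joint assignment to these groups that satisfies the clause, add the $0/1$ point with ones in the three corresponding coordinates. Set $m=n-U$.

A point that agrees with a center in $j$ of its three groups has squared distance $4-2j/\sqrt b$ from it. The number of points with $j=3$ equals the number of clauses that the center satisfies. A satisfiable formula thus gives $\mathsf{opt}\le U(4-6/\sqrt b)$. In the other case,
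$$\mathsf{opt}\ge U(4-6/\sqrt b)+2\delta U/\sqrt b>(1+\varepsilon)\,U(4-6/\sqrt b),$$
because $2\delta/\sqrt b\ge4\varepsilon$.

The instance has length $L=2^{4v/b}\mathrm{poly}(v)=O(2^{5v/b})$ and can be built within that time. With $c'=\gamma\delta^2/80$, both $L$ and $L^{c'/\varepsilon^2}$ are $O(2^{\gamma v})$. An algorithm as in the theorem would therefore contradict Gap-ETH. ∎

## 3 Algorithm

Let $\eta$ be the reciprocal of a positive integer. For Theorem 2 we take $\eta=1/\lceil50/\varepsilon\rceil$.

**The pool.** This step works in any metric. Run a deterministic $\beta$-approximation for unconstrained $(k+m)$-median or $(k+m)$-means on $X$, with centers in $X$ and $\beta=O(1)$; local search suffices [17]. Call the resulting center set $C$. If $n\le k+m$, take $C=X$.

Partition $X$ into *cells* according to nearest center in $C$ and label. The *pool* $P$ consists of

- the $M=\lceil\beta m(4/\eta)^z\rceil$ points of $X$ farthest from $C$, and
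- from each cell, the $m$ points nearest to its center.

When fewer points are available, we take all of them. Thus $N:=|P|\le M+(k+m)\ell m$. Call a table of nonnegative integers *admissible* if its entries sum to a value in $[N-m,N]$.

**The profiles.** Now let $D(x,y)=\|\phi(x)-\phi(y)\|^2$, and write $\phi_a(x)=\phi(x)-\phi(a)$. We define a family $\mathcal G$ of functions on $P$, of two kinds.

1. For each $a\in P$, it contains $g(x)=D^z(x,a)$.
2. Choose $a,y\in P$ with $D(y,a)>0$ and an integer $1\le i\le\eta^{-3}$. Put $R=i\eta^2D(y,a)$. Let $w$ be any sum of at most $\eta^{-2}$ vectors of the form $\pm\eta\sqrt R\,\phi_a(x')/\|\phi_a(x')\|$, where $x'\in P$ and $D(x',a)>0$. The family contains
$$g(x)=\big|D(x,a)+R-2\langle\phi_a(x),w\rangle\big|^z.$$

We have $|\mathcal G|\le N+N^2\eta^{-3}(2N+1)^{\eta^{-2}}=(N+1)^{O(\eta^{-2})}$. The map $\phi$ need not be known, since
$$2\langle\phi_a(x),\phi_a(x')\rangle=D(x,a)+D(x',a)-D(x,x').$$

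> **Algorithm 1: a list for metrics of negative type.**
>
> 1. Compute the pool $P$.
> 2. If $m\le K$, return all subsets of $P$ of size at most $m$.
> 3. Otherwise, for each $(g_1,\dots,g_k)\in\mathcal G^k$ and each admissible table $t$:
>    - Find disjoint $\widehat S_1,\dots,\widehat S_k\subseteq P$ with table $t$ that minimize $\sum_j\sum_{x\in\widehat S_j}g_j(x)$, if such sets exist.
>    - Add $P\setminus\bigcup_j\widehat S_j$ to the list.
> 4. Return the list.

The minimization in step 3 is a minimum-cost bipartite $b$-matching between $P$ and the pairs $(j,l)$.

## 4 Analysis

We first show that it suffices to work inside the pool.

**Lemma 2.** *In any metric and for any $\lambda\ge1$, a $\lambda$-list for $P$ is a $(1+\eta)^z\lambda$-list for $X$.*

*Proof.* Take a solution on $X$ with at most $m$ outliers and cost $W$. Replace the center of each nonempty cluster by the point of that cluster nearest to it. This at most doubles each distance. Making the outliers centers as well gives at most $k+m$ centers in $X$. Hence
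$$\Phi:=\sum_{x\in X}D^z(x,C)\le2^z\beta W.$$

Suppose a cell contains $j\ge1$ outliers outside $P$. The cell then has more than $m$ points. At most $m-j$ of its $m$ nearest points are outliers, so at least $j$ are not. We can therefore pair every outlier $x\notin P$ with a distinct non-outlier $\pi(x)\in P$ in the same cell that is no farther from the cell's center.

Since $x$ is not among the $M$ farthest points, $D^z(x,C)\le\Phi/M$. Thus $D(x,\pi(x))\le2(\Phi/M)^{1/z}$.

Exchange the roles of $x$ and $\pi(x)$ in every pair. The table is unchanged, and all outliers now lie in $P$. By Minkowski's inequality, the new cost $W'$ satisfies
$$W'^{1/z}\le W^{1/z}+2(m\Phi/M)^{1/z}\le(1+\eta)W^{1/z}.$$
Now apply the list property to the restriction of this solution to $P$, and keep the assignment of $X\setminus P$. ∎

Next we show that every center is described by a profile, up to an additive constant.

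**Lemma 3.** *Let $\eta\le1/50$. For every $f\in F$, there are $g\in\mathcal G$ and $\kappa\ge0$ such that all $x\in P$ satisfy*
$$(1-5\eta)^zD^z(x,f)\le g(x)+\kappa\le(1+5\eta)^zD^z(x,f).$$

*Proof.* Let $a$ be a point of $P$ nearest to $f$, and put $r=D(a,f)$. Every $x\in P$ satisfies
$$r\le D(x,f),\qquad D(x,a)\le2D(x,f).\tag{1}$$

Suppose first that no $y\in P$ has $\eta r<D(y,a)<r/\eta$. Take $g=D^z(\cdot,a)$ and $\kappa=r^z$. For $x\in P$, let $A$ be the larger of $r$ and $D(x,a)$. The smaller is at most $\eta A$. Hence $D(x,f)\in[(1-\eta)A,(1+\eta)A]$ and $(g(x)+\kappa)^{1/z}\in[A,(1+\eta)A]$. The required bounds follow.

Now suppose such a $y$ exists. Take $i=\lceil r/(\eta^2D(y,a))\rceil\le\eta^{-3}$. The corresponding $R$ satisfies $r\le R\le(1+\eta)r$.

Put $v=\phi_a(f)$, so that $\|v\|^2=r$, and start with $w=0$. While some $x\in P$ has
$$|\langle\phi_a(x),v-w\rangle|>\eta\sqrt R\,\|\phi_a(x)\|,$$
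add $\pm\eta\sqrt R\,\phi_a(x)/\|\phi_a(x)\|$ to $w$, using the sign of the inner product. Each step lowers $\|v-w\|^2$ by more than $2\eta^2R-\eta^2R=\eta^2R$. The process therefore stops within $\eta^{-2}$ steps.

Let $g\in\mathcal G$ be the function given by the final $w$, and take $\kappa=0$. We have $D(x,f)=D(x,a)+r-2\langle\phi_a(x),v\rangle$. The stopping condition and (1) give
$$|g(x)^{1/z}-D(x,f)|\le\eta r+2\eta\sqrt{R\,D(x,a)}\le5\eta\,D(x,f).\qquad∎$$

**Proof of Theorem 2.** We have $N=(m+K)^{O(1)}$. If $m\le K$, the algorithm returns a $1$-list for $P$ of size at most $(N+1)^m$, and Lemma 2 completes the proof.

Let $m>K$. Step 3 has at most $|\mathcal G|^k(N+1)^{k\ell}=(m+K)^{O(K)}$ iterations. Each takes time polynomial in $m+K$.

Take a solution on $P$ with clusters $S_j$, centers $f_j$, table $t$ and at most $m$ outliers. Let $g_j,\kappa_j$ be given by Lemma 3 for $f_j$, and consider the iteration for these functions and this table. Since $|\widehat S_j|=|S_j|$, optimality of the matching gives
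$$\sum_j\sum_{x\in\widehat S_j}(g_j(x)+\kappa_j)\le\sum_j\sum_{x\in S_j}(g_j(x)+\kappa_j).$$
By Lemma 3, with the centers $f_j$, the clusters $\widehat S_j$ cost at most $\big(\frac{1+5\eta}{1-5\eta}\big)^z$ times as much as the clusters $S_j$. By Lemma 2, the output is a list for $X$ with loss at most
$$\left(\frac{(1+\eta)(1+5\eta)}{1-5\eta}\right)^z\le e^{24\eta}\le1+\varepsilon.\qquad∎$$

## 5 Extension to Arbitrary Classes of Metrics

### Below the threshold

**Proof of Theorem 3(a).** Choose $1<\rho<\rho(\mathcal M)$ and $\eta\in(0,1)$ with $(1+\eta)\lambda<(1-\eta)\rho^z$. Put $s=\lfloor\eta^2m/6\rfloor$ and $n=m+s$. We may assume that $m$ is large enough to give $s\ge1$.

The class contains arbitrarily large $\rho$-shattered sets. Take such a set $Y$ and choose units so that $r=1$. Fix $y_0\in Y$ and put $f_0=f_{\{y_0\}}$. Every other $x\in Y$ has $\rho<D(x,f_0)\le3$. If $Y$ is large enough, the pigeonhole principle gives an $n$-set $X\subseteq Y\setminus\{y_0\}$ and a number $\tau\ge\rho^z$ with
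$$\tau\le D^z(x,f_0)\le(1+\eta)\tau\qquad(x\in X).$$

Give all points the same label. Let $B$ range over the $s$-subsets of $X$, and let $F$ consist of $f_0$ and the points $f_B$. The constraint $\mathsf{check}_0$ requires every center to be $f_0$. The constraint $\mathsf{check}_B$ requires every center to be $f_0$ or $f_B$. We apply Lemma 1 with
$$\alpha=\frac{(1+\eta)\tau}{(1-\eta)\rho^z}.$$
Condition (i) holds because $\mathsf{opt}_B\le s$ and $\mathsf{opt}_0(T)\ge\tau s>\alpha\lambda s$.

If $|T\cap B|\le\eta|T|$, then $\mathsf{opt}_B(T)\ge(1-\eta)\rho^z|T|\ge\mathsf{opt}_0(T)/\alpha$. So the inequality in (ii) can fail only if $|T|<s/\eta$ and $|T\cap B|\ge u:=\lceil\eta s\rceil$. For a fixed $T$ with $|T|<s/\eta$ and a uniform $B$, this has probability at most
$$\binom{|T|}{u}\Big(\frac sn\Big)^u\le\Big(\frac{es}{\eta^2n}\Big)^u\le2^{-u}.$$
The reduction therefore makes at least $2^{u-1}=2^{\Omega(m)}$ calls. ∎

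### Above the threshold

Choose $\rho>\rho(\mathcal M)$, and $\eta$ the reciprocal of a positive integer, so that
$$\big(\rho(1+5\eta)(1+\eta)^2\big)^z\le\lambda.\tag{2}$$
We may take $\rho$ rational. Let $d$ bound the size of the $\rho$-shattered sets in $\mathcal M$.

**Lemma 4.** *For each $\delta>0$, there is an $h=h(d,\delta)$ with the following property. Let $S$ be a finite multiset in a space of $\mathcal M$, and let $r>0$. Then $S$ has a subset $Y$ of at most $h$ points, called a* witness*, such that any point within distance $r$ of all of $Y$ is within distance $\rho r$ of all but at most $\delta|S|$ points of $S$.*

*Proof.* Choose an integer $u$ with $(1+\delta/2)^u>(u+1)^d$, and put $h=\max\{u,\lceil4u/\delta\rceil\}$. Suppose there is no witness. Then $S$ is nonempty. For every $Y\subseteq S$ of size at most $h$, some point $g_Y$ is within $r$ of all of $Y$ and farther than $\rho r$ from more than $\delta|S|$ points of $S$.

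Draw the following independently: uniform points $y_1,\dots,y_h$ of $S$, a uniform subset $I\subseteq[h]$, and a uniform $u$-subset $J\subseteq[h]$. Put
$$g=g_{\{y_i:\,i\in I\}},\qquad U=I\cup\{i\notin I:D(y_i,g)>\rho r\}.$$
We estimate $\Pr[J\subseteq U]$ in two ways.

Given $I$ and the points $y_i$ with $i\in I$, the point $g$ is fixed and the other $y_i$ are uniform. Hence $\mathbb E|U|\ge(1+\delta)h/2$. By Jensen's inequality,
$$\Pr[J\subseteq U]\ge\mathbb E\left[\left(\frac{\max\{|U|-u,0\}}{h}\right)^u\right]\ge\left(\frac{1+\delta}{2}-\frac uh\right)^u\ge2^{-u}(1+\delta/2)^u.$$

Now fix $J$ and all the $y_i$. Call $A\subseteq J$ *realizable* if some point is within $r$ of $y_i$ for all $i\in A$ and farther than $\rho r$ from $y_i$ for all $i\in J\setminus A$. An index set shattered by the realizable sets corresponds to distinct points that form a $\rho$-shattered set. By the Sauer–Shelah lemma, at most $(u+1)^d$ sets are realizable.

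If $J\subseteq U$, then $g$ realizes $I\cap J$. Since $I\cap J$ is a uniform subset of $J$, we get $\Pr[J\subseteq U]\le2^{-u}(u+1)^d$. This contradicts the choice of $u$. ∎

Let $h=h(d,\eta^4)$, and compute the pool $P$ of Section 3 with the present $\eta$. A *signature* consists of an admissible table $t$ and the following data for each $j$ with $n_j:=\sum_lt_{j,l}>0$:

- a point $a_j\in P$ and a distance $\Delta_j\in\{D(x,a_j):x\in P\}$;
- a mark, either *remote* or *local*;
- if $j$ is local, a radius $R_j=\nu\eta\Delta_j/(2N)$ for an integer $1\le\nu\le2N\eta^{-2}$, and sets $Y_{j,i}\subseteq P$ of size at most $h$ for $1\le i\le\eta^{-2}$.

There are $(N+1)^{O(k\ell)}$ signatures. For local $j$, the centers consistent with the signature form the set
$$V_j=\{f\in F:\ D(a_j,f)\le R_j,\ \text{ and }D(y,f)\le i\eta R_j\text{ for all }i\text{ and all }y\in Y_{j,i}\}.$$
Each signature defines a linear system in variables $w_{j,x}$, for $j\in[k]$ and $x\in P$:
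$$w\ge0,\qquad\sum_jw_{j,x}\le1\ \ (x\in P),\qquad\sum_{x\in P:\,\sigma(x)=l}w_{j,x}=t_{j,l}\ \ (j\in[k],\,l\in[\ell]);\tag{3}$$
$$w_{j,x}=0\qquad\text{for remote }j\text{ and }D(x,a_j)>\Delta_j;\tag{4}$$
$$\sum_{x\in P}w_{j,x}D^z(x,f)\le n_j\big(\rho(1+5\eta)R_j\big)^z\qquad\text{for local }j\text{ and all }f\in V_j.\tag{5}$$

The constraints (3) alone describe a bipartite $b$-matching polytope, which is integral. Any point in it can be written, in polynomial time, as a convex combination of at most $kN+1$ integral points. Each of these is a clustering of part of $P$ with table $t$.

> **Algorithm 2: a list above the threshold.**
>
> 1. Compute the pool $P$.
> 2. For each signature whose system (3)–(5) is feasible:
>    - Take one solution $w$ and decompose it into at most $kN+1$ integral solutions of (3).
>    - Add the outlier set of each of them to the list.
> 3. Return the list.

**Lemma 5.** *Consider a solution on $P$ with clusters $S_j$, centers $f_j$, cost $W$ and at most $m$ outliers. There is a signature with the same table whose system is feasible, and every solution $w$ of that system satisfies*
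$$\sum_{j,x}w_{j,x}D^z(x,f_j)\le\big(\rho(1+5\eta)(1+\eta)\big)^z\,W.$$

*Proof.* *The signature.* For each nonempty $S_j$, define $r_j$ by $n_jr_j^z=\sum_{x\in S_j}D^z(x,f_j)$. Let $a_j$ be a point of $S_j$ nearest to $f_j$, so that $D(a_j,f_j)\le r_j$. Let $\Delta_j=\max_{x\in S_j}D(x,a_j)$. Mark $j$ remote if $\Delta_j\le\eta r_j$, and local otherwise.

For local $j$, we have
$$\eta r_j<\Delta_j\le2\max_{x\in S_j}D(x,f_j)\le2Nr_j.$$
Let $R_j$ be the least multiple of $\eta\Delta_j/(2N)$ that is at least $r_j$. It is an allowed radius, and $0<r_j\le R_j\le(1+\eta)r_j$. Put
$$S_{j,i}=\{x\in S_j:D(x,f_j)\le i\eta R_j\}.$$
Let $Y_{j,i}$ be a witness for $S_{j,i}$ with radius $i\eta R_j$ and $\delta=\eta^4$. Since $Y_{j,i}\subseteq S_{j,i}$, we have $f_j\in V_j$.

*Feasibility.* The indicator vector of the clusters $S_j$ satisfies (3) and (4). To check (5), fix a local $j$ and a center $f\in V_j$. Both $f$ and $f_j$ are within $R_j$ of $a_j$, so $D(f,f_j)\le2R_j$.

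Call $x\in S_j$ *bad* if, for some $i$, it lies in $S_{j,i}$ and has $D(x,f)>\rho i\eta R_j$. By the witness property, at most $\eta^{-2}\cdot\eta^4n_j=\eta^2n_j$ points are bad. There are three cases for $x\in S_j$.

- If $x$ is bad, then $D(x,f)\le D(x,f_j)+2R_j$.
- If $D(x,f_j)>R_j/\eta$, then $D(x,f)\le(1+2\eta)D(x,f_j)$.
- Otherwise, the least $i$ with $x\in S_{j,i}$ gives $D(x,f)\le\rho\,(D(x,f_j)+\eta R_j)$.

In every case,
$$D(x,f)\le\rho(1+2\eta)D(x,f_j)+\rho\eta R_j+2R_j\cdot\mathbf 1[x\text{ is bad}].$$
Minkowski's inequality now gives
$$\Big(\frac1{n_j}\sum_{x\in S_j}D^z(x,f)\Big)^{1/z}\le\rho(1+2\eta)r_j+\rho\eta R_j+2\eta^{2/z}R_j\le\rho(1+5\eta)R_j.$$
This is (5).

*Cost.* Let $w$ be any solution of the system. If $j$ is remote and $w_{j,x}>0$, then $D(x,f_j)\le\Delta_j+r_j\le(1+\eta)r_j$. So a remote $j$ contributes at most $(1+\eta)^zn_jr_j^z$. If $j$ is local, then (5) applies to $f_j$, and $j$ contributes at most $(\rho(1+5\eta)(1+\eta))^zn_jr_j^z$. Summing over $j$ proves the lemma. ∎

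**Proof of Theorem 3(b).** Take a solution on $P$ with at most $m$ outliers, and consider the signature given by Lemma 5. With the centers fixed, cost is linear in $w$. Some integral point in the decomposition therefore costs no more than $w$ does. It has the same table as the given solution.

Algorithm 2 thus returns a $(\rho(1+5\eta)(1+\eta))^z$-list for $P$. By Lemma 2 and (2), this is a $\lambda$-list for $X$. Its size is at most
$$(kN+1)(N+1)^{O(k\ell)}=(m+k+\ell)^{O(k\ell)}.$$
For finite $F$, each system has $kN$ variables and $O(k(N+\ell+|F|))$ constraints. Linear programming gives the stated running time. ∎

## 6 Conclusion and Open Problems

For fixed $k$ and $\ell$, the exponential dependence on $m$ in the reduction of Jaiswal and Kumar can be made polynomial, for every $\varepsilon>0$ and by a deletion reduction, exactly in the classes of metrics with threshold $1$. Euclidean spaces form such a class. There, for small $\varepsilon$ and large $m$, the degree of the polynomial is $\Theta(k(\ell+\varepsilon^{-2}))$.

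Three questions are not settled here.

1. When $m$ and $K$ are close, Theorems 1 and 2 differ by a logarithmic factor in the exponent. What is the exact bound in this range?
2. Theorem 1 holds for the Ulam metric, but we prove no matching upper bound there. Does the Ulam metric need a larger exponent than Euclidean space?
3. Theorem 4 concerns one center. For which natural constraints is the factor $k$ in the exponent also computationally necessary?

## A Tables

| Metrics | Loss | Calls in [19] | Upper bound here | Lower bound here |
|---|---|---|---|---|
| Euclidean, $\ell_p$ with $1\le p\le2$, Hamming, Kendall tau | $1+\varepsilon$ | $(m+K)^{O(m)}$ | $(m+K)^{O(\min\{m,K\})}$ | $\frac12\binom{m+K}{m}^{\Omega(1)}$ |
| Ulam | $1+\varepsilon$ | $(m+K)^{O(m)}$ | – | $\frac12\binom{m+K}{m}^{\Omega(1)}$ |
| Any class $\mathcal M$ | constant $\lambda>\rho(\mathcal M)^z$ | $(m+k+\ell)^{O(m)}$ | $(m+k+\ell)^{O(k\ell)}$ | – |
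| Any class $\mathcal M$ | constant $1<\lambda<\rho(\mathcal M)^z$ | $(m+k+\ell)^{O(m)}$ | – | $2^{\Omega(m)}$ |

**Table 1.** Number of outlier-free calls made by deletion reductions, with $K=k(\ell+\lceil\varepsilon^{-2}\rceil)$. In the first two rows, the dimension is unrestricted and the lower bounds assume $\varepsilon\le2^{-10}$. In the last two rows, the implied constants depend on $\mathcal M$ and $\lambda$. A dash means that no new bound is claimed.
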